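# A Short Convergence Proof for a Multigrid Contact Solver under a Hardy Condition on the Active Set

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short convergence proof for the multilevel preconditioner of Ulbrich, Ulbrich and Bratzke for semismooth Newton systems of regularized three-dimensional contact problems. Their main theorem claims constants that are independent of the active set. We show that it is false in this generality and prove a corrected version. On locally quasiuniform adaptive grids, all its estimates hold, with the same dependence on the regularization parameter, once the constants are multiplied by a discrete Hardy constant of the active set. Under a density condition on the active set, this factor is bounded independently of the number $\ell$ of refinements. For uniform refinement and a fixed number of smoothing steps, the factor is necessary in the stability and contraction bounds, and its worst-case order is $2^{\ell/2}$. The proofs use only standard Sobolev and finite element inequalities.

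## 1 Introduction

In this paper, the multigrid analysis of Ulbrich, Ulbrich and Bratzke [12] is simplified and corrected. It concerns contact problems of the form

$$\min_u J(u)\quad\text{subject to}\quad u=0\ \text{ on }\Gamma_D,\qquad n^Tu\le\psi\ \text{ on }\Gamma_C .$$

After Moreau-Yosida regularization with parameter $\alpha>0$ and discretization by linear finite elements, a semismooth Newton step requires solving a linear system with the bilinear form

$$a(u,w)+\frac1\alpha\sum_{p\in\Gamma_\ell}\|\phi_p\|_{L^2(\Gamma_C)}^2\,\big(n_p^Tu(p)\big)\big(n_p^Tw(p)\big),\tag{1}$$

see [12, (48), (50)]. Here $a$ is the second derivative of $J$, $\Gamma_\ell$ is the set of active contact nodes on the finest level $\ell$, $\phi_p$ is a nodal basis function, and $n_p$ is a discrete normal. All references to statements in [12] are to its preprint version.

The main result of [12], Theorem 7, asserts that a multigrid cycle with coarse spaces in the kernel of the penalty term satisfies the three hypotheses of subspace correction theory. It would follow that, for small $\alpha$, the cycle contracts uniformly in $\ell$, $\alpha$ and $\Gamma_\ell$.

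*This statement cannot be proved as it stands, because uniformity in $\Gamma_\ell$ fails.* The gap is in [12, Lemma 8], where a norm equivalence of [1] is extended without proof to arbitrary active sets. We prove the theorem with an additional factor $\Lambda$, the constant in a discrete Hardy inequality on the boundary. For active sets that satisfy a density condition, $\Lambda$ is bounded and all assertions of the theorem are recovered, also on adaptive grids. For uniform refinement and a fixed number of smoothing steps, boundedness of $\Lambda$ is also necessary. In that case our proof covers every family of active sets for which the theorem is true.

The simplification has three sources. We work in rotated coordinates, where the penalty term is diagonal. We choose a quasi-interpolant that is exact wherever refinement has stopped, so that a single Fourier estimate replaces the norm equivalence on adaptive grids. Finally, a trace inequality replaces the boundary strip construction in the strengthened Cauchy-Schwarz inequality. No theorem from multilevel theory is assumed.

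Multigrid methods for obstacle problems are surveyed in [6]. Closest to our positive result is the work of Kornhuber and Yserentant [9], who use coarse spaces of the same type for Dirichlet boundaries that the coarse grid does not resolve. Closest to our negative result is the work of Park [11]. He obtains sharp mesh-dependent rates for obstacle problems, with lower bounds based on functions vanishing at selected interior vertices. Our example uses this mechanism on the boundary.

Several tools are adapted from earlier work. The frequency cutoff is an explicit form of the $K$-functional argument in [1], and local quasi-interpolants on adaptive hierarchies go back to [3,10]. Hiptmair and Zheng [8] combine such an operator with a Hardy inequality to treat Dirichlet conditions. For Hardy inequalities under thickness conditions, see [4,5]. Elementwise integration by parts and the energy argument for the cycle are classical [13,15]. The lower bound for the smoother can be found in [16], and the principle that fast convergence forces a stable splitting in [11,14].

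Section 2 describes the grids and the preconditioner. The corrected theorem is stated and proved in section 3. Section 4 shows that the correction is needed. Three routine proofs are given in the appendix.

## 2 Problem setting

### 2.1 Discretization

Let $\Omega\subset\mathbb R^3$ be a bounded polyhedral Lipschitz domain with a conforming tetrahedral grid $\mathcal T_0$. Let $\Gamma_D$ and $\Gamma_C$ be disjoint nonempty unions of closed boundary faces. We write $\|\cdot\|_1$ for the $H^1(\Omega)$-norm. As in [12, Assumption (M)], the form

$$a(w,u)=\int_\Omega\big(\mathcal C\nabla w:\nabla u+\mathcal D\nabla w\cdot u+\mathcal D\nabla u\cdot w+\mathcal Ew\cdot u\big)\,dx$$

is symmetric, with $\mathcal C\in W^{1,\infty}$, $\mathcal D\in H^1$, $\mathcal E\in L^2$, and it is $H^1$-coercive on the vector fields that vanish on $\Gamma_D$. Also as in [12], a field of rotations $N\in W^{2,\infty}(\Omega)^{3\times3}$ is given with $N(p)\mathbf e_3=n_p$ at the contact nodes.

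The uniform refinements $\tilde{\mathcal T}_k$ of $\mathcal T_0$ are assumed conforming and uniformly shape regular. Their elements are said to have *level* $k$. Their diameters are comparable to the function $h_k$ defined by $h_k=2^{-k}\operatorname{diam}(T_0)$ on $T_0\in\mathcal T_0$.

The actual grids $\mathcal T_0,\dots,\mathcal T_\ell$, $\ell\ge1$, may have hanging vertices. The other vertices are called nodes. Let $\mathcal S_k$ and $\tilde{\mathcal S}_k$ be the continuous piecewise linear functions on $\mathcal T_k$ and $\tilde{\mathcal T}_k$, without boundary conditions. We call the nodal basis functions $\phi_p^k$ of $\mathcal S_k$ *hats* and set $\phi_p=\phi_p^\ell$. We use the refinement rules and the local quasiuniformity required in [12] in the following form.

**Assumption (T)** The grid $\mathcal T_{k+1}$ arises from $\mathcal T_k$ by refining some elements of level $k$. Touching elements of $\mathcal T_k$ have comparable diameters, and the support of each hat consists of a bounded number of elements.

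We write $x\lesssim y$ for $x\le Cy$, and $x\simeq y$ if also $y\lesssim x$. Constants may depend on $\Omega$, $\Gamma_D$, the shape regularity, the constants in (T), the coercivity constant, and the stated norms of $\mathcal C,\mathcal D,\mathcal E,N$. They never depend on $\ell$, $\alpha$, $\Gamma_\ell$, or the number of smoothing steps.

Let $h(x)$ be the diameter of the element of $\mathcal T_\ell$ containing $x$. The $L^2$-like norm of [12] is $\|v\|_0=\|v/h_0\|_{L^2(\Omega)}$, so that $2^k\|v\|_0=\|v/h_k\|_{L^2(\Omega)}$. We record four elementary facts.

- **(F1)** The hats of a grid are nonnegative, sum to one, and have boundedly overlapping supports. The hat $\phi_p^k$ vanishes on every closed face of $\mathcal T_0$ that does not contain $p$.
- **(F2)** $\|\sum_pc_p\phi_p^k\|_0^2\simeq\sum_pc_p^2\|\phi_p^k\|_0^2$, and likewise in $L^2(\Omega)$.
- **(F3)** $h(y)\lesssim h(x)+|x-y|$. Indeed, either the elements of $x$ and $y$ touch, or $|x-y|\gtrsim h(y)$.
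- **(F4)** If all elements in the support of $\phi_p^k$ belong to $\mathcal T_j$, then $\phi_p^k=\phi_p^j$. Indeed, $\phi_p^k\in\mathcal S_j$, and both grids have the same nodes in $\{\phi_p^k>0\}$.

From [2,7] we use the bounded extension $H^1(\Omega)\to H^1(\mathbb R^3)$, the embeddings of $H^1(\Omega)$ into $L^6(\Omega)$ and $L^4(\partial\Omega)$, and the Sobolev-Poincaré and Bramble-Hilbert inequalities on balls. We also use inverse estimates, such as $\|z\|_1\lesssim2^k\|z\|_0$ on $\tilde{\mathcal S}_k$, and the following trace inequalities for $z\in H^1(\Omega)$:

$$\|z\|_{L^2(\partial T)}^2\lesssim h_k^{-1}\|z\|_{L^2(T)}^2+\|z\|_{L^2(T)}\|\nabla z\|_{L^2(T)},\qquad T\in\tilde{\mathcal T}_k,\tag{2}$$

$$\int_{\partial\Omega}\int_{\partial\Omega}\frac{|z(x)-z(y)|^2}{|x-y|^3}\,dS(y)\,dS(x)\lesssim\|z\|_1^2 .\tag{3}$$

### 2.2 The multilevel preconditioner

Let $\Gamma_\ell$ be any set of nodes of $\mathcal T_\ell$ in $\Gamma_C$. We write displacements as

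$$Pv=\sum_pN(p)v(p)\,\phi_p,\qquad v\in\mathcal S_\ell^3,$$

and work with $v$ throughout. The form (1) becomes

$$a_\alpha(v,w)=a(Pv,Pw)+s(v,w),\qquad s(v,w)=\frac1\alpha\sum_{p\in\Gamma_\ell}\|\phi_p\|_{L^2(\Gamma_C)}^2\,v_3(p)w_3(p).$$

Its energy norm is denoted by $\|\cdot\|$.

Set $Z=\Gamma_D\cup\Gamma_\ell$, and let $X_k(Z)$ be the span of the hats $\phi_p^k$ that vanish on $Z$. Define $X_k(\Gamma_D)$ in the same way. These spaces increase with $k$, since a hat is a nonnegative combination of finer hats. By (F1), $X_\ell(Z)=\{z\in\mathcal S_\ell:z|_Z=0\}$. The multilevel spaces are

$$\mathcal W_k=X_k(\Gamma_D)^2\times X_k(Z)\quad(k<\ell),\qquad\mathcal W_\ell=X_\ell(\Gamma_D)^3,$$

with bases consisting of functions $\phi_p^k\mathbf e_i$. Note that $s(w,\cdot)=0$ for $w\in\mathcal W_k$, $k<\ell$.

*Remark 1* In [12, (55)], the third component on a coarse level must vanish on $\Gamma_\ell$ and at the nodes of faces whose interior meets $\Gamma_\ell$. A hat is nonnegative and affine on faces, so for hats the first condition implies the second. The nodal bases on which [12] smooths are therefore the images of ours under $P$.

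Let $b_0=a_\alpha$ on $\mathcal W_0$. For $k\ge1$, let $b_k$ be the form on $\mathcal W_k$ with matrix $\mathbf B_k$, where $\mathbf B_k^{-1}$ represents $m\ge1$ symmetric Gauss-Seidel steps for $a_\alpha$, started at zero. One cycle of the preconditioner (Algorithm MPRSN in [12]) acts on the error as follows.

**Error propagation.** *Set $e_{-1}=e\in\mathcal W_\ell$. For $k=0,\dots,\ell$, find $d_k\in\mathcal W_k$ with*

$$b_k(d_k,w)=a_\alpha(e_{k-1},w)\quad\forall\,w\in\mathcal W_k,\qquad\text{and set}\quad e_k=e_{k-1}-d_k.\tag{4}$$

*The new error is $Ee=e_\ell$.*

Let $Q_k$ be the $\|\cdot\|_0$-orthogonal projection onto $\mathcal W_k$, let $Q_{-1}=0$, and set $\mathcal V_k=(Q_k-Q_{k-1})\mathcal W_\ell$. This is the splitting used in [12]. The three hypotheses considered there are:

**(A1)** $\sum_kb_k(v_k,v_k)\le K_1\|\sum_kv_k\|^2$ for all $v_k\in\mathcal V_k$.

**(A2)** $a_\alpha(w,v)\le\gamma_{kl}\,b_k(w,w)^{1/2}b_l(v,v)^{1/2}$ for all $w\in\mathcal W_k$, $v\in\mathcal V_l$, $k\le l$.

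**(A3)** $\|w\|^2\le\omega\,b_k(w,w)$ for all $w\in\mathcal W_k$.

## 3 Convergence analysis of the preconditioner

As in [12], the regularization enters through

$$\beta=\max\frac{4^\ell\alpha\operatorname{diam}(T)}{\operatorname{diam}(T_0)^2}.$$

The maximum is taken over all $T\in\mathcal T_\ell$ with a face in $\Gamma_C$, where $T\subset T_0\in\mathcal T_0$.

The active set enters through its *Hardy constant*. This is the smallest $\Lambda\ge1$ such that

$$\int_{\partial\Omega}\frac{z^2}{\rho}\,dS\le\Lambda\|z\|_1^2\quad\forall\,z\in X_\ell(Z),\qquad\text{where }\rho(x)=\operatorname{dist}(x,Z)+h(x).\tag{5}$$

Let $Z^+$ be the union of the closed boundary faces of $\mathcal T_\ell$ that meet $Z$. For $0<\theta\le1$, we call $\Gamma_\ell$ *$\theta$-thick* if the surface measure satisfies

$$|Z^+\cap B(q,r)|\ge\theta r^2\qquad\forall\,q\in\Gamma_\ell,\quad0<r\le\operatorname{diam}(\Omega).\tag{6}$$

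*Example 1* Let $\mathcal T_\ell$ be quasiuniform along $\Gamma_C$, and let $\Gamma_\ell$ consist of the nodes in a fixed Lipschitz region of $\Gamma_C$. Then (6) holds with $\theta$ independent of $\ell$. For $r\lesssim h(q)$, one face at $q$ suffices. For larger $r$, the part of the region in $B(q,r)$ contains a surface ball of radius $\simeq r$, and the concentric ball of half that radius lies in $Z^+$.

**Theorem 1** *In the setting of section 2, the following holds for every active set $\Gamma_\ell$, every $\alpha>0$ and every $m\ge1$.*

1. *(A1) holds with $K_1=C\Lambda(1+\beta)$.*
2. *(A2) holds with*
$$\gamma_{kl}=C\sqrt{\min\{m,\Lambda\}}\;2^{-(l-k)/2}\Big(1+\delta_{l\ell}(1-\delta_{k\ell})\sqrt\beta\Big),$$
*where $\delta$ is the Kronecker symbol.*
3. *(A3) holds with $\omega=1$.*

*Moreover,*

$$\|E\|^2\le1-\frac1{C\Lambda(1+\beta)}.\tag{7}$$

*If $\Gamma_\ell$ is $\theta$-thick, then $\Lambda\le C/\theta$.*

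For bounded $\Lambda$, parts 1–3 are the assertions of [12, Theorem 7]. For fixed $m$, parts 2 and 3 need no condition on the active set. The remainder of this section contains the proof.

### 3.1 Auxiliary estimates

The first two lemmas concern the rotation and the smoother.

**Lemma 1** *For all $v\in\mathcal S_\ell^3$,*

$$\|Pv\|_0\lesssim\|v\|_0,\qquad\|h^{-1}\nabla(Pv-Nv)\|_{L^2(\Omega)}\lesssim\|v\|_1,\qquad\|Pv\|_1\simeq\|v\|_1 .$$

*In particular, $\|v\|^2\simeq\|v\|_1^2+s(v,v)$ on $\mathcal W_\ell$.*

*Proof* This is shown in appendix A.1.

For $w\in\mathcal W_k$ with basis expansion $w=\sum_\chi c_\chi\chi$, set $D_k(w)=\sum_\chi c_\chi^2\|\chi\|^2$.

**Lemma 2** *For $k\ge1$ and $w\in\mathcal W_k$,*

$$\max\Big\{\|w\|^2,\ \frac{D_k(w)}{4m}\Big\}\le b_k(w,w)\lesssim D_k(w)\lesssim4^k\|w\|_0^2+s(w,w).$$

*Proof* This is shown in appendix A.2.

Next we bound the Hardy constant.

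**Lemma 3** *If $\Gamma_\ell$ is $\theta$-thick, then $\Lambda\lesssim1/\theta$. In particular, $\Lambda\lesssim1$ for $\Gamma_\ell=\emptyset$.*

*Proof* Let $z\in X_\ell(Z)$ and $x\in\partial\Omega$, and let $q\in Z$ be nearest to $x$. The set $Z^+\cap B(q,\rho(x)/2)$ has measure $\gtrsim\theta\rho(x)^2$. For $q\in\Gamma_\ell$ this is (6), and for $q\in\Gamma_D$ it holds because $\Gamma_D$ is a fixed union of triangles. By (F3), all points $y$ of this set satisfy $|x-y|+h(y)\lesssim\rho(x)$. Averaging $z(x)^2\le2|z(x)-z(y)|^2+2z(y)^2$ over them gives

$$\theta\,\frac{z(x)^2}{\rho(x)}\lesssim\int_{Z^+}\frac{|z(x)-z(y)|^2+z(y)^2}{(|x-y|+h(y))^3}\,dS(y).$$

We integrate in $x$ and use (3) together with $\int_{\partial\Omega}(|x-y|+t)^{-3}dS(x)\lesssim1/t$. This yields

$$\theta\int_{\partial\Omega}\frac{z^2}\rho\,dS\lesssim\|z\|_1^2+\int_{Z^+}\frac{z^2}h\,dS .$$

Each face $F$ of $Z^+$ contains a zero of $z$, and $z$ is affine on the adjacent element $T$. Hence $\int_Fz^2/h\,dS\lesssim\|\nabla z\|_{L^2(T)}^2$. Summing over $F$ proves the claim. □

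The following lemma replaces [12, Lemma 8]. Distances $\operatorname{dist}_0$ are taken in $\|\cdot\|_0$.

**Lemma 4** *For all $z\in X_\ell(Z)$,*

$$\sum_{k=0}^{\ell-1}4^k\operatorname{dist}_0\big(z,X_k(Z)\big)^2\lesssim\Lambda\|z\|_1^2 .$$

*Proof* We first approximate $z$ in $\mathcal S_k$ and then delete the hats that do not vanish on $Z$.

*Step 1: Approximation in $\mathcal S_k$.* Let $O_k$ be the union of the closed elements of $\mathcal T_k$ of level less than $k$. By (T), these elements belong to $\mathcal T_\ell$. For every vertex $p$ of $\tilde{\mathcal T}_k$, choose $T_p\in\tilde{\mathcal T}_k$ containing $p$, with $T_p\subset O_k$ if $p\in O_k$. Define $z_k\in\tilde{\mathcal S}_k$ by letting $z_k(p)$ be the value at $p$ of the $L^2(T_p)$-projection of $z$ onto affine functions. Then $z_k=z$ on $O_k$, and therefore $z_k\in\mathcal S_k$. Also $z_\ell=z$.

Extend $z$ to $H^1(\mathbb R^3)$. For $T\in\tilde{\mathcal T}_k$, let $B_T$ be a ball of radius $\simeq h_k|_T$ containing all elements of $\tilde{\mathcal T}_k$ that touch $T$. The map $z\mapsto z_k|_T$ reproduces affine functions and is uniformly bounded from $L^2(B_T)$ to $L^2(T)$. By the Bramble-Hilbert inequality,

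$$\|z-z_k\|_{L^2(T)}\lesssim\inf_{\pi\text{ affine}}\|z-\pi\|_{L^2(B_T)}\lesssim\|z-g\|_{L^2(B_T)}+h_k^2|g|_{H^2(B_T)}$$

for every $g\in H^2(\mathbb R^3)$. Choose $j\in\mathbb Z$ with $2^{-j-1}<h_k|_T\le2^{-j}$, and define $g$ by its Fourier transform $\hat g=\hat z\,\mathbf 1_{\{|\xi|\le2^j\}}$.

For a given $j$, each element of $\mathcal T_0$ contributes at most one level $k$. The corresponding elements $T$ thus have disjoint interiors, and their balls have bounded overlap. Plancherel's theorem gives

$$\sum_{k=0}^\ell4^k\|z-z_k\|_0^2\lesssim\int_{\mathbb R^3}\sum_{j\in\mathbb Z}\min\{4^j,4^{-j}|\xi|^4\}\,|\hat z|^2\,d\xi\lesssim\int_{\mathbb R^3}|\xi|^2|\hat z|^2\,d\xi\lesssim\|z\|_1^2.\tag{8}$$

*Step 2: The error on the boundary.* Write $z-z_k=\sum_{i=k}^{\ell-1}(z_{i+1}-z_i)$. By (2) and the inverse estimate on $\tilde{\mathcal S}_{i+1}$,

$$\|h_k^{-1/2}(z-z_k)\|_{L^2(\partial\Omega)}\lesssim\sum_{i=k}^{\ell-1}2^{(k-i)/2}\,2^i\|z_{i+1}-z_i\|_0 .$$

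Young's convolution inequality and (8) yield

$$\sum_{k=0}^{\ell-1}\int_{\partial\Omega}\frac{(z-z_k)^2}{h_k}\,dS\lesssim\|z\|_1^2.\tag{9}$$

*Step 3: Deleting hats.* Let $R_k$ be the set of nodes $p$ for which $z_k(p)\phi_p^k$ does not vanish identically on $Z$. Then

$$y_k=z_k-\sum_{p\in R_k}z_k(p)\phi_p^k\in X_k(Z).$$

Let $p\in R_k$. By (F1), $p\in\partial\Omega$. The support of $\phi_p^k$ is not contained in $O_k$. Otherwise (F4) would give $\phi_p^k=\phi_p$, and $z\in X_\ell(Z)$ would force $z_k(p)=z(p)=0$. So the support contains an element of level $k$, has diameter $\simeq h_k$, and meets $Z$.

Choose a boundary face $F_p$ of $\tilde{\mathcal T}_k$ with vertex $p$. It lies in this support, so $\rho\le Ch_k$ on $F_p$. Since $z_k$ is affine on $F_p$,

$$4^k\|\phi_p^k\|_0^2\,z_k(p)^2\lesssim h_k\,z_k(p)^2\lesssim\int_{F_p}\frac{z_k^2}{h_k}\,dS .$$

Each face is chosen at most three times. Hence (F2) gives

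$$4^k\|z_k-y_k\|_0^2\lesssim\int_{\partial\Omega}\frac{(z-z_k)^2}{h_k}\,dS+\int_{\partial\Omega\cap\{\rho\le Ch_k\}}\frac{z^2}{h_k}\,dS .$$

At every boundary point, the geometric sum of $1/h_k$ over all $k$ with $\rho\le Ch_k$ is at most $2C/\rho$. Summing over $k$ and using (5), (8) and (9) completes the proof. □

The last ingredient is a strengthened Cauchy-Schwarz inequality.

**Lemma 5** *For $k<l$, $w\in\mathcal W_k$ and $v\in\mathcal W_l$,*

$$|a_\alpha(w,v)|\lesssim2^{-(l-k)/2}\,\|w\|\;2^l\|v\|_0 .$$

*Proof* Normalize so that $\|w\|=\|v\|_0=1$, and put $u=Pv$. Since $s(w,v)=0$, we must show $|a(Pw,u)|\lesssim2^{(k+l)/2}$. Lemma 1 and the inverse estimate give $\|w\|_1+\|Pw\|_1+\|u\|_0\lesssim1$ and $\|u\|_1\lesssim2^l$. By (2) and interpolation between $L^2$ and $L^6$,

$$\sum_{T\in\tilde{\mathcal T}_k}h_k^{-1}\|u\|_{L^2(\partial T)}^2\lesssim2^{k+l},\qquad\|u\|_{L^2(\partial\Omega)}+\|u\|_{L^3(\Omega)}\lesssim2^{l/2}.\tag{10}$$

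In the principal part of $a$, we replace $Pw$ by $Nw$. By Lemma 1 and the inverse estimate on $\mathcal T_\ell$, the error is $\lesssim\|h\nabla u\|_{L^2(\Omega)}\lesssim1$.

Let $\sigma=\mathcal C\nabla(Nw)$. On each $T\in\tilde{\mathcal T}_k$ the function $w$ is affine, so $\|\sigma\|_{H^1(T)}\lesssim\|w\|_{H^1(T)}$. Integration by parts and (2) for $\sigma$ give

$$\Big|\int_T\sigma:\nabla u\,dx\Big|\lesssim\|w\|_{H^1(T)}\Big(\|u\|_{L^2(T)}+h_k^{-1/2}\|u\|_{L^2(\partial T)}\Big).$$

By (10), the sum over $T$ is $\lesssim2^{(k+l)/2}$.

For the lower order terms, integrate $\mathcal D\nabla u\cdot Pw$ by parts over $\Omega$. The three terms then add up to $\int_\Omega f\cdot u\,dx+\int_{\partial\Omega}g\cdot u\,dS$, where

$$|f|\lesssim|\mathcal D||\nabla Pw|+(|\nabla\mathcal D|+|\mathcal E|)|Pw|,\qquad|g|\lesssim|\mathcal D||Pw|.$$

The embeddings into $L^6(\Omega)$ and $L^4(\partial\Omega)$ show that $\|f\|_{L^{3/2}(\Omega)}+\|g\|_{L^2(\partial\Omega)}\lesssim1$. By (10), these terms are $\lesssim2^{l/2}$. □

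### 3.2 Proof of Theorem 1

Part 3 follows from Lemma 2 and $b_0=a_\alpha$. The bound for thick sets is Lemma 3. The other assertions rest on the estimate

$$\|v_0\|^2+\sum_{k=1}^\ell4^k\|v_k\|_0^2\lesssim\Lambda\big(\|v\|^2+\beta\,s(v,v)\big)\qquad\text{for }v=\sum_{k=0}^\ell v_k,\ v_k\in\mathcal V_k.\tag{11}$$

*Proof of (11).* An active node $p$ is a vertex of a face in $\Gamma_C$ of some $T\in\mathcal T_\ell$. With $T\subset T_0\in\mathcal T_0$, we have

$$4^\ell\|\phi_p\|_0^2\lesssim\frac{4^\ell\operatorname{diam}(T)^3}{\operatorname{diam}(T_0)^2}\lesssim\frac\beta\alpha\|\phi_p\|_{L^2(\Gamma_C)}^2.\tag{12}$$

Hence $v^*=\sum_{p\in\Gamma_\ell}v_3(p)\phi_p\mathbf e_3$ satisfies $\|v^*\|_1^2\lesssim4^\ell\|v^*\|_0^2\lesssim\beta s(v,v)$. Further, $v-v^*\in X_\ell(\Gamma_D)^2\times X_\ell(Z)$. For $k\ge1$ we have $v_k=Q_k(v-Q_{k-1}v)$, so

$$\|v_k\|_0\le\operatorname{dist}_0(v,\mathcal W_{k-1})\le\operatorname{dist}_0(v-v^*,\mathcal W_{k-1})+\|v^*\|_0 .$$

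Apply Lemma 4 to each component of $v-v^*$. For the first two components use the empty active set, whose Hardy constant is bounded by Lemma 3. This bounds the sum in (11). The bound for $v_0$ then follows from Lemma 5:

$$\|v_0\|^2=a_\alpha(v_0,v)-\sum_{l\ge1}a_\alpha(v_0,v_l)\lesssim\|v_0\|\Big(\|v\|+\Big(\sum_{l\ge1}4^l\|v_l\|_0^2\Big)^{1/2}\Big).$$

*Part 1.* Combine Lemma 2 with (11) and $s(v_\ell,v_\ell)=s(v,v)\le\|v\|^2$.

*Part 2.* For $k=l$, use the Cauchy-Schwarz inequality and part 3. For $k<l$, Lemma 5 reduces the claim to

$$4^l\|v\|_0^2\lesssim\min\{m,\Lambda\}\,(1+\delta_{l\ell}\beta)\,b_l(v,v)\qquad\forall\,v\in\mathcal V_l.$$

The bound with $\Lambda$ follows from (11) and part 3.

For the bound with $m$, delete from the basis expansion of $v$ all terms that lie in $\mathcal W_{l-1}$. Since $v$ is orthogonal to $\mathcal W_{l-1}$, this does not decrease $\|v\|_0$. Let $\chi=\phi_p^l\mathbf e_i$ be a remaining basis function. If its support contains an element of level $l$, scaling gives $4^l\|\chi\|_0^2\lesssim\|\chi\|_1^2\lesssim\|\chi\|^2$. Otherwise $\phi_p^l=\phi_p^{l-1}$ by (F4), and $\chi\notin\mathcal W_{l-1}$ forces $l=\ell$, $i=3$ and $p\in\Gamma_\ell$. In that case (12) gives $4^\ell\|\chi\|_0^2\lesssim\beta\|\chi\|^2$. By (F2), $4^l\|v\|_0^2\lesssim(1+\delta_{l\ell}\beta)D_l(v)$, and Lemma 2 applies.

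*The contraction rate.* By (4) and part 3,

$$\|e_{k-1}\|^2-\|e_k\|^2=2b_k(d_k,d_k)-\|d_k\|^2\ge b_k(d_k,d_k).$$

Summation gives

$$\sum_k\|d_k\|^2\le\sum_kb_k(d_k,d_k)\le\|e\|^2-\|Ee\|^2.\tag{13}$$

Split $e=\sum_lv_l$ with $v_l\in\mathcal V_l$. Since $e=e_{l-1}+\sum_{k<l}d_k$, we obtain from part 1, Lemma 5, (11) and (13) that

$$\|e\|^2=\sum_lb_l(d_l,v_l)+\sum_{k<l}a_\alpha(d_k,v_l)\lesssim\big(\|e\|^2-\|Ee\|^2\big)^{1/2}\sqrt{\Lambda(1+\beta)}\,\|e\|.$$

This is (7). □

## 4 Dependence on the active set

We now show that the factor $\Lambda$ cannot be removed. In this section and in appendix A.3, constants may also depend on $\mathcal T_0$, so that $h_k\simeq2^{-k}$.

**Theorem 2** *Consider the setting of section 2. In a) and b), assume uniform refinement, that is, $\mathcal T_k=\tilde{\mathcal T}_k$ for all $k$.*

a) *For every $\alpha>0$ and every splitting $\mathcal W_\ell=\bigoplus_k\mathcal V_k$ with $\mathcal V_k\subset\mathcal W_k$, the constant in (A1) satisfies $K_1\gtrsim\Lambda/m$. Moreover, $1-\|E\|\lesssim m/\Lambda$.*

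b) *If $\Gamma_\ell$ consists of the nodes of $\mathcal T_j$ in $\Gamma_C$, where $j=\lfloor\ell/2\rfloor$, then $\Lambda\gtrsim2^{\ell/2}$.*

c) *For all grids satisfying (T) and all active sets, $\Lambda\lesssim2^{\ell/2}$.*

*Proof* a) Since $K_1\ge1$ by (A3), we may assume $\Lambda>1$. Let $z\ne0$ attain equality in (5) and set $e=z\mathbf e_3$. Then $s(e,e)=0$, so $\|e\|\simeq\|z\|_1$. We claim that

$$\Lambda\|e\|^2\lesssim m\sum_kb_k(w_k,w_k)\qquad\text{whenever }e=\sum_kw_k,\ w_k\in\mathcal W_k.\tag{14}$$

Let $\zeta_k$ be the third component of $w_k$. Then $\zeta_k\in X_k(Z)$. This includes $k=\ell$, because $z$ and all other $\zeta_k$ vanish on $Z$. The hats in $X_k(Z)$ are bounded by one, vanish on $Z$, and have Lipschitz constants $\lesssim2^k$. Therefore

$$|\zeta_k|\lesssim\min\{1,2^k\rho\}\,G_k,\qquad G_k=\sum_p|\zeta_k(p)|\,\mathbf 1_{\operatorname{supp}\phi_p^k}.$$

By the Cauchy-Schwarz inequality,

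$$\frac{z^2}\rho\lesssim\Big(\sum_k\min\Big\{2^k\rho,\frac1{2^k\rho}\Big\}\Big)\sum_k2^kG_k^2\lesssim\sum_k2^kG_k^2 .$$

Further,

$$\int_{\partial\Omega}2^kG_k^2\,dS\lesssim2^{-k}\sum_p\zeta_k(p)^2\lesssim m\,b_k(w_k,w_k).$$

For $k\ge1$, the last step uses $\|\phi_p^k\mathbf e_3\|^2\gtrsim2^{-k}$ and Lemma 2. For $k=0$, it uses Lemma 1 and the equivalence of norms on $\mathcal S_0$. This proves (14), and hence the bound for $K_1$.

By (7), $\|E\|<1$. Run the cycle with initial error $f=(I-E)^{-1}e$. Its corrections $d_k$ sum to $f-Ef=e$, and (13) gives

$$\sum_kb_k(d_k,d_k)\le\|f\|^2-\|Ef\|^2=a_\alpha(e,f+Ef)\le\frac{2\|e\|^2}{1-\|E\|}.$$

Now apply (14) with $w_k=d_k$.

b) Fix a hat $\varphi\in\mathcal S_0$ at a node of $\Gamma_C$, and set

$$z=\varphi-\sum_{q\in\Gamma_\ell}\varphi(q)\phi_q\in X_\ell(Z).$$

There are $\lesssim4^j$ active nodes, so

$$\|z-\varphi\|_1^2\lesssim4^j2^{-\ell}\le1,\qquad\|z-\varphi\|_{L^2(\Gamma_C)}^2\lesssim4^j4^{-\ell}\le2^{-\ell}.$$

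Thus $\|z\|_1\lesssim1$, and $\|z\|_{L^2(\Gamma_C)}\gtrsim1$ for large $\ell$. Since $\rho\lesssim2^{-j}$ on $\Gamma_C$, (5) gives $\Lambda\gtrsim2^j$. For the finitely many remaining $\ell$, use $\Lambda\ge1$.

c) This is shown in appendix A.3. □

**Corollary 1** *For uniform refinement, fixed $m$ and $\beta\le1$, we have $1-\|E\|\simeq1/\Lambda$, with constants depending on $m$. For the active sets in Theorem 2 b), $1-\|E\|\simeq2^{-\ell/2}$ and $K_1\gtrsim2^{\ell/2}$. Hence part 1 of [12, Theorem 7] and the uniform contraction bound derived from it fail for general active sets.*

*Proof* Combine (7) with Theorem 2. □

*Remark 2* These active sets are admissible in [12]. Take linear elasticity on a cube with opposite faces $\Gamma_D$, $\Gamma_C$ and constant $N$. Then $a$ does not depend on the Newton iterate, and any active set arises from a suitable choice of the iterate's normal nodal values. The example also disproves [12, Lemma 8]. Together with our Lemma 2, that lemma would give a splitting of $e$ with $\sum_kb_k(w_k,w_k)\lesssim\|e\|^2$, contradicting (14).

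## A Appendix

### A.1 Proof of Lemma 1

Since $P$ preserves the lengths of nodal values, (F2) shows that it is bounded in $\|\cdot\|_0$ and in $L^2(\Omega)$.

Let $T\in\mathcal T_\ell$, and let $\omega_T$ be the union of the supports of the hats that do not vanish identically on $T$. Let $c$ be a value of $v$ on $T$. By (F1),

$$Pv-Nv=\Big(\sum_pN(p)\phi_p-N\Big)c+\sum_p\phi_p\,\big(N(p)-N\big)\big(v(p)-c\big).$$

Nodal interpolation reproduces affine functions and $N\in W^{2,\infty}$. So the gradient of the first term is $\lesssim h|c|$ on $T$. In the second term we have, on $T$,

$$|\nabla\phi_p|\lesssim h^{-1},\qquad|N(p)-N|\lesssim h,\qquad|v(p)-c|\lesssim h\|\nabla v\|_{L^\infty(\omega_T)}.$$

Thus $|\nabla(Pv-Nv)|\lesssim h\|v\|_{W^{1,\infty}(\omega_T)}$ on $T$. The inverse estimate gives

$$\|h^{-1}\nabla(Pv-Nv)\|_{L^2(T)}\lesssim\|v\|_{H^1(\omega_T)}.$$

Summing the squares proves the second assertion, and hence $\|Pv\|_1\lesssim\|v\|_1$. The same argument with $N^T$ applies to $P^{-1}$. The last assertion follows from the boundedness and coercivity of $a$. □

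### A.2 Proof of Lemma 2

Let $\mathbf A$ be the matrix of $a_\alpha$ on $\mathcal W_k$, $\mathbf D$ its diagonal, and $\mathbf M$ its lower triangle including the diagonal. One symmetric Gauss-Seidel step applies the inverse of

$$\mathbf G=\mathbf M\mathbf D^{-1}\mathbf M^T=\mathbf A+(\mathbf M-\mathbf D)\mathbf D^{-1}(\mathbf M-\mathbf D)^T\ge\mathbf A.$$

For $m$ steps, $\mathbf B_k^{-1}\mathbf A=I-(I-\mathbf G^{-1}\mathbf A)^m$. The matrix $\mathbf G^{-1}\mathbf A$ is $\mathbf A$-selfadjoint with eigenvalues $t\in(0,1]$. From $t\le1-(1-t)^m\le\min\{1,mt\}$ we get

$$\mathbf A\le\mathbf B_k\le\mathbf G\le m\mathbf B_k .$$

It remains to compare $\mathbf G$ with $\mathbf D$. By (F1), every basis function satisfies $|P\chi|\le|\chi|$ pointwise. So $\mathbf D^{-1/2}\mathbf M\mathbf D^{-1/2}$ has a bounded number of nonzero entries in each row and column. They have modulus at most one, and therefore $\mathbf G\lesssim\mathbf D$. Conversely, $\mathbf M+\mathbf M^T=\mathbf A+\mathbf D$ gives

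$$\tfrac12x^T\mathbf Dx\le x^T\mathbf M^Tx\le(x^T\mathbf Dx)^{1/2}(x^T\mathbf Gx)^{1/2},$$

so $\mathbf D\le4\mathbf G$.

Finally, $\|\chi\|^2\lesssim4^k\|\chi\|_0^2+s(\chi,\chi)$ by Lemma 1 and the inverse estimate. Since $s$ is diagonal in the nodal basis, (F2) gives the bound for $D_k(w)$. □

### A.3 Proof of Theorem 2 c)

Let $\eta=2^{-\ell}$, so that $\rho\gtrsim\eta$. Extend $z\in X_\ell(Z)$ to $H^1(\mathbb R^3)$. For $r\gtrsim\eta$, choose a maximal $r$-separated set of points $q\in Z$. The balls $B(q,2r)$ cover $\{\rho\le r\}$.

The elements of $\tilde{\mathcal T}_\ell$ that meet $B(q,2r)$ lie in $B_q=B(q,Cr)$. Let $c_q$ be the mean of $z$ over $B_q$. The inverse estimate and the Sobolev-Poincaré inequality give

$$\|z-c_q\|_{L^\infty(\Omega\cap B(q,2r))}\lesssim\eta^{-1/2}\|z-c_q\|_{L^6(B_q)}\lesssim\eta^{-1/2}\|\nabla z\|_{L^2(B_q)}.$$

Since $z(q)=0$, the same bound holds for $z$ itself. The balls $B_q$ have bounded overlap, so

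$$\int_{\partial\Omega\cap\{r/2<\rho\le r\}}\frac{z^2}\rho\,dS\lesssim\frac r\eta\,\|z\|_1^2 .$$

Summing over $r=2^{-i}\sqrt\eta$, $i\ge0$, bounds the integral over $\{\rho\le\sqrt\eta\}$ by $C\eta^{-1/2}\|z\|_1^2$. The remaining integral is at most $\eta^{-1/2}\|z\|_{L^2(\partial\Omega)}^2\lesssim\eta^{-1/2}\|z\|_1^2$. □
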